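# On the Hardness of Min H-Partition of Simple Graphs for Infinite H

Claude

*Autonomous unpublished manuscript*

## Abstract

Min k-Partition asks for the fewest edges whose removal leaves a graph homomorphic to $K_k$. We replace $K_k$ by an arbitrary template $H$, finite or infinite, with finitely many binary relations. Inputs are simple graphs with labeled, possibly directed edges, so each pair of vertices carries at most one constraint. We prove that the problem is always polynomial time solvable or NP-hard, and that it is NP-hard unless $H$ can be replaced by a finite template. The dichotomy extends to every class of such graphs that is closed under inverse homomorphisms.

We deduce a dichotomy for deleting edges to avoid any finite family of labeled subgraphs. Either the optimum can be estimated in polynomial time with additive error $O(n^{2-\delta})$ for some $\delta>0$, or error $n^{2-\epsilon}$ is NP-hard for every $\epsilon>0$. The hardness proofs rely on the recently announced theorem that Min 2-Partition is NP-hard to approximate within any constant factor.

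## 1 Introduction

Kann, Khanna, Lagergren, and Panconesi [KKLP97] model frequency allocation by Min k-Partition: there are $k$ frequencies, and an edge asks two transmitters to use different ones. Other pairs of transmitters may need frequencies that are far apart, in a given order, or at a fixed offset. The set of available frequencies need not be finite either. We therefore fix a set $H$ with finitely many binary relations, called a *template*, and consider the following problem.

> **Min H-Partition**
>
> **Input:** A simple graph $G$ whose edges are labeled by relations of $H$.
>
> **Goal:** Find the least number of edges violated by a map $V(G)\to H$.

Call a class $\mathcal C$ of labeled graphs *closed* if it contains the one-vertex graph and every graph that maps homomorphically to one of its members. The graphs that map to $H$ form a closed class, so the next problem is more general.

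> **Min $\mathcal C$-Deletion**
>
> **Input:** A simple graph $G$ with labeled edges.
>
> **Goal:** Find the least number of edges whose removal puts $G$ in $\mathcal C$.

Minimum cut, three-terminal cut, and feedback arc set can all be written in this form. We ask which of these problems are hard. This is a case of Yannakakis's question of finding general theorems on the complexity of edge deletion [Yan81].

The answer is known in two broad settings. For unlabeled undirected graphs it follows from the theorem of Alon, Shapira, and Sudakov [ASS09] on additive approximation, and every nontrivial closed class is hard. (Exact deletion for a single forbidden subgraph was settled later [GLS23, GH26].) For finite templates, Thapper and Živný [TZ16] proved that either a basic linear program is exact or the problem is NP-hard.

For infinite templates, the classifications we know of concern particular families, such as equality constraints [OW23] and temporal constraints [BBS24]. There are also partial classifications of database resilience problems [FGIM15, BSL24, AGMM25]. For the *decision* problem no general dichotomy exists: every computational problem is polynomial time equivalent to a constraint satisfaction problem with an infinite template [BG08].

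We show that minimization on simple labeled graphs behaves differently.

- For every closed class $\mathcal C$, Min $\mathcal C$-Deletion is polynomial time solvable or NP-hard. No finite description or decidability of $\mathcal C$ is assumed.
- The problem is NP-hard unless $\mathcal C$ consists of the graphs that map to one of finitely many finite templates. Thus infinite templates contribute no new tractable cases.
- For every finite family of forbidden labeled subgraphs, the number of deletions can be estimated in polynomial time with additive error $O(n^{2-\delta})$ for some $\delta>0$, or error $n^{2-\epsilon}$ is NP-hard for every $\epsilon>0$.

All reductions are deterministic and produce unweighted graphs. We do not classify inputs with parallel constraints or relations of arity three or more.

Our source of hardness is Min 2-Partition, whose approximability was left open in [KKLP97]. A recent preprint [Ope26] proves that every constant factor is NP-hard, and all three results depend on this theorem. It was previously known under the Unique Games Conjecture [KKMO07].

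The proof averages pairs of solutions inside an infinite generic graph. By linear programming duality, either we obtain a gadget for Min 2-Partition, or local changes to a solution can be given consistent signs. This step adapts the fractional polymorphism method [CCJ06, TZ16] and the sign arguments of [KZ13]. The main new step shows that the signs leave room for only boundedly many kinds of vertices. Two configurations excluded along the way resemble the triads of [FGIM15] and the four-legged languages of [AGMM25].

Section 2 gives definitions and the results we quote. Section 3 derives the dichotomy from a hardness theorem, which is proved in Sections 4 and 5. Section 6 treats additive approximation.

## 2 Definitions

Fix a set of $q$ *labels* with an involution $R\mapsto\bar R$. A *graph* has no loops and at most one edge between any two vertices. An edge that has label $R$ when read from $x$ to $y$ has label $\bar R$ when read from $y$ to $x$; we write $R(x,y)$. Labels with $R=\bar R$ are undirected. Graphs are finite unless stated otherwise.

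A *template* is a nonempty set with a binary relation for each label, where $\bar R$ is the converse of $R$. Its relations may overlap and may contain loops. We write $G\to D$ if there is a map preserving all labeled edges, and put $\mathrm{Col}(D)=\{G:G\to D\}$. A class is *finitary* if it is a finite union of classes $\mathrm{Col}(D)$ with $D$ finite.

Let $\gamma(G,\mathcal C)$ be the optimum of Min $\mathcal C$-Deletion. Let $\gamma_t(G,\mathcal C)$ be the least number of deletions after which every subgraph on at most $t$ vertices belongs to $\mathcal C$. For closed $\mathcal C$ we have $\gamma_t\le\gamma$. The *blow-up* $G[s]$ replaces each vertex by $s$ nonadjacent copies and each edge by $s^2$ edges with the same label.

Consider a list of constraints $R(x,y)$ over a finite template $D$. Its *basic LP* chooses a distribution on $D$ for each variable, and a distribution on $D^2$ with these marginals for each constraint. It minimizes the sum of the violation probabilities.

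We use four known results.

**Fact 1 ([Ope26])** *For every constant $C>1$, it is NP-hard to approximate the optimum of* Min 2-Partition *within a factor $C$ on simple unweighted graphs.*

**Fact 2 ([TZ16])** *For every finite template, either the basic LP gives the minimum number of violated constraints on every list, or computing this minimum is NP-hard. Lists may repeat constraints.*

**Fact 3 ([Erd64])** *For all $j$ and $\ell$ there is $\delta>0$ such that, for large $s$, every subset of $[s]^j$ of size at least $s^{j-\delta}$ contains a product of $j$ sets of size $\ell$.*

**Fact 4 (Sparse incomparability; see [FV98])** *For every graph $F$ and all $k,t$ there is a graph $F'\to F$ of girth greater than $t$ that maps to exactly the same templates of size at most $k$ as $F$.*

## 3 The Dichotomy

**Theorem 1** *Let $\mathcal C$ be a closed class of simple labeled graphs. Either* Min $\mathcal C$-Deletion *is NP-hard, or*

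$$\mathcal C=\mathrm{Col}(D_1)\cup\dots\cup\mathrm{Col}(D_r)$$

*for finite templates $D_i$ whose basic LPs are exact on all graphs. In the second case $\gamma(G,\mathcal C)$ is the least of $r$ LP values and is computable in polynomial time.*

Most of the work goes into the following statement.

**Theorem 2** *Let $\mathcal C$ be a closed class of simple labeled graphs that is not finitary. There is a constant $t$ such that, given $G$, it is NP-hard to compute any number between $\gamma_t(G,\mathcal C)$ and $\gamma(G,\mathcal C)$.*

**Proof of Theorem 1** By Theorem 2 we may write $\mathcal C=\bigcup_i\mathrm{Col}(D_i)$ as a finite union with finite templates and no redundant term. Choose $G_i\in\mathrm{Col}(D_i)$ that maps to no other $D_j$. Suppose that the basic LP of $D=D_i$ is not exact on some graph with vertex set $[k]$. We prove hardness.

Define a template on $D^k$ with a relation $\{(x,y):R(x_a,y_b)\}$ for each label $R$ and all $a\ne b$. Its basic LP is not exact either: take the same graph and let vertex $a$ use only coordinate $a$. By Fact 2 its minimization problem is NP-hard. Writing out coordinates shows that minimization over $D$ is NP-hard for lists in which no constraint has the form $R(x,x)$.

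Given such a list, number its constraints $1,\dots,m$. Choose a prime $p>\max(m,3|D|^2)$ of polynomial magnitude, and put $M=p^6$. Replace each variable $x$ by a copy $V_x$ of $\mathbb F_p^6$. If constraint $e$ is $R(x,y)$, join $u\in V_x$ to $v\in V_y$ by an $R$-edge whenever $\langle u,v\rangle=e$. The result is a simple graph $G$.

By orthogonality of characters, any sets $S\subseteq V_x$ and $T\subseteq V_y$ contain $|S||T|/p\pm M^{3/2}$ pairs with inner product $e$. Consider a map $V(G)\to D$, and assign to each $x$ the value of an independent random vertex of $V_x$. The number of violated edges, multiplied by $p/M^2$, differs from the expected number of violated constraints by at most

$$m|D|^2pM^{-1/2}<1/3.$$

Every assignment to the variables arises from a map that is constant on each $V_x$. Hence rounding $p\,\gamma(G,\mathrm{Col}(D))/M^2$ gives the optimum of the list.

Finally, add $|E(G)|+1$ disjoint copies of $G_i$. Mapping to any other $D_j$ now costs more than $|E(G)|$, so the new graph has deletion number $\gamma(G,\mathrm{Col}(D))$ with respect to $\mathcal C$. □

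**Corollary 1** *For every template $H$,* Min H-Partition *on simple graphs is polynomial time solvable or NP-hard. It is NP-hard unless $\mathrm{Col}(H)=\mathrm{Col}(D)$ for a finite template $D$.*

**Proof of Corollary 1** If an irredundant union for $\mathrm{Col}(H)$ had two terms, the disjoint union of $G_1$ and $G_2$ would map to $H$ but to no $D_j$. □

## 4 Hardness from a Switch

Fix a closed class $\mathcal C$. A *pattern* over a possibly infinite graph $U$ is a graph whose vertices are *variables* and *constants*. Constants are vertices of $U$, and no edge of the pattern joins two constants. A *solution* is a homomorphism to $U$ that fixes the constants.

We need a form of the standard construction of an existentially closed structure.

**Lemma 1** *Every $G\in\mathcal C$ is contained in a countable graph $U$ with the following properties.*

1. *Every finite graph that maps to $U$ belongs to $\mathcal C$.*
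2. *Every solvable pattern has a solution that sends the variables to distinct vertices outside any prescribed finite set.*
3. *If a pattern $Z$ is unsolvable, then $F\cup Z\notin\mathcal C$ for some finite subgraph $F$ of $U$ containing its constants.*

**Proof of Lemma 1** Build an increasing chain of graphs, starting from $G$. Consider every pattern over the vertices ever created infinitely often. Each time, add a copy of it with new vertices for the variables, provided that the result is in $\mathcal C$. Let $U$ be the union. Property 1 holds because $\mathcal C$ is closed.

If $Z$ is solvable in $U$, every attempted extension by $Z$ maps to $U$, so every attempt succeeds. This gives property 2. If $Z$ is unsolvable, every attempt fails, which gives property 3. □

We call such a graph $U$ *generic*.

Let $\Lambda$ be a pattern, not necessarily solvable, and let $A\subseteq U$ be finite. Replace each variable $x$ by the *nodes* $(x,a,a')$ with $a,a'\in A$, giving every node the edges of its variable. Call the resulting graph $\Lambda^A$. Its two *projections* send $(x,a,a')$ to $a$ and to $a'$, and fix the constants. For an edge $e$, let $m(e)\in\{0,\frac12,1\}$ be the fraction of projections that preserve $e$.

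A set $B$ of edges of $\Lambda^A$ is *sound* if, for every choice of one node per variable, the edges of $B$ among the chosen nodes and the constants form a solvable pattern. A *mixture* is a distribution on sound sets such that

$$\Pr[e\in B]\ge m(e)\quad\text{for every edge }e.$$

The edges preserved by a random projection give one mixture.

**Definition 1 (Switch)** *A* switch *consists of $\Lambda$, $A$, an edge $xc$ of $\Lambda$ with $c$ a constant, and $a,a'\in A$, with the following property. In every mixture, with probability one, $B$ contains exactly one of the two edges joining $c$ to $(x,a,a')$ and $(x,a',a)$.*

**Lemma 2** *If some generic graph has a switch, then the hardness conclusion of Theorem 2 holds.*

**Lemma 3** *If a generic graph containing $G$ has no switch, then $G\in\mathrm{Col}(D)\subseteq\mathcal C$ for a template $D$ whose size is bounded in terms of $q$.*

**Proof of Theorem 2** There are finitely many templates of bounded size, up to isomorphism. If no generic graph had a switch, Lemmas 1 and 3 would make $\mathcal C$ finitary. So Lemma 2 applies. □

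We prove Lemma 2 here and Lemma 3 in the next section.

**Proof of Lemma 2** Call $(x,a,a')$ and $(x,a',a)$ the *terminals*. They are distinct and nonadjacent. Call a sound set *bad* if it contains both or neither of their edges to $c$.

The maximum probability of a bad set over all mixtures is zero. By linear programming duality and scaling, there are nonnegative integer weights $w(e)$ such that every sound $B$ satisfies

$$w(B)\le\sum_e w(e)m(e)-\mathbf 1[B\text{ is bad}].$$

Let $C$ be the total weight and let $\beta=C-\sum_e w(e)m(e)$. Every sound set omits weight at least $\beta$, and every bad set omits at least $\beta+1$. The two projections omit $\beta$ on average, so each omits exactly $\beta$.

By Lemma 1, choose a finite $F\subseteq U$ containing the constants such that $F\cup Z\notin\mathcal C$ for every unsolvable subpattern $Z$ of $\Lambda$. Put $t=|V(F)|+|V(\Lambda)|$.

Let $\Gamma$ be an instance of Min 2-Partition with $N$ edges and optimum $u$. Build a weighted graph $I$ as follows.

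- Start with $F$, giving each edge weight $W=(C+1)N$.
- For each edge $vv'$ of $\Gamma$, add a copy of $\Lambda^A$ with terminals $v,v'$, constants in $F$, and all other nodes new.
- Add the weights of coinciding edges, and discard edges of weight zero.

The graph $I$ is simple, since both terminals come from the same variable. All weights are at most $W$.

Take an optimal 2-coloring of $\Gamma$ and send its color classes to $a$ and $a'$. On a bichromatic edge, extend this map by the appropriate projection. On the other edges, extend it arbitrarily. After deleting weight at most $\beta N+Cu$, the graph maps to $U$ and hence belongs to $\mathcal C$.

Conversely, suppose that after some deletions all subgraphs on at most $t$ vertices belong to $\mathcal C$. Deleting an edge of $F$ costs $W\ge\beta N+u$. If $F$ is intact, the surviving edges in each copy of $\Lambda^A$ are sound. Color $v\in V(\Gamma)$ according to whether the edge $vc$ is present. Each monochromatic edge gives a bad set, so the deleted weight is again at least $\beta N+u$.

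It remains to remove the weights. Group the edges of $I$ according to their originals in $\Lambda^A$, except that all edges from terminals to any one constant form a single group. Each edge of $F$ is a group by itself. There are $k=O(1)$ groups. Each is a union of vertex-disjoint stars, and the leaves of each star are pairwise nonadjacent in $I$.

Define $G$ on $V(I)\times\mathbb Z_W^k$. Suppose $yz$ is an edge of weight $w$ in group $g$, with $y$ the center of its star. Join $(y,i)$ to $(z,j)$, using the label of $yz$, whenever

$$j_g-i_g\in\{0,\dots,w-1\}.$$

This creates $wW^{2k-1}$ edges above $yz$. A deletion set of $I$ lifts to $G$ with its cost multiplied by $W^{2k-1}$.

For the other direction, choose a random copy of $I$ in $G$. Treat each coordinate $g$ independently. Give independent uniform values to the centers of the stars in group $g$ and to vertices outside these stars. Give each leaf its center's value plus an independent uniform allowed difference.

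The ends of an edge never lie in a common star of another group. Each edge of $I$ is therefore sent to a uniformly random edge above it. Given any deletions in $G$, the expected deleted weight in the copy is their number divided by $W^{2k-1}$. We conclude that

$$\beta N+u\le\frac{\gamma_t(G,\mathcal C)}{W^{2k-1}}\le\frac{\gamma(G,\mathcal C)}{W^{2k-1}}\le\beta N+Cu.$$

The construction takes polynomial time and uses only a fixed finite amount of information about $\mathcal C$. Fact 1 completes the proof. □

## 5 Finite Templates in the Absence of a Switch

Throughout this section, $U$ is generic and has no switch.

A *literal* $(R,c)$ is the condition $R(x,c)$, where $c\in U$. A *cell* is a finite set of literals with distinct constants. We also use literals and cells to denote the sets of vertices satisfying them, and $\cap$ always refers to these sets. Since $U$ is simple, any finite set of literals true at one vertex is a cell.

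The *label set* of $u$ consists of the labels $R$ such that $R(u,v)$ for some $v$. Let $U_L$ be the set of vertices whose label set contains $L$. Sets $X,Y\subseteq U$ are *$R$-separated* if no $R$-edge leads from $X$ to $Y$.

For a literal or cell $\Pi$ attached to a variable $x$ of $\Lambda$, let $[\Pi;a,a']$ be the event that $B$ contains all the corresponding edges at the node $(x,a,a')$.

**Lemma 4** *For all $\Lambda$ and $A$ there are a mixture and a sign $\operatorname{sgn}[\lambda;a,a']\in\{1,-1\}$ for every literal event, such that equal events have equal signs, complementary events have opposite signs, and*

$$\operatorname{sgn}[\lambda;a,a']=\operatorname{sgn}[\lambda;a',a].$$

**Proof of Lemma 4** Mixtures form a convex set, so there is one whose support contains all other supports. Regard events as subsets of this support. Exchanging the two coordinates of every node preserves the support and defines an involution $E\mapsto E^*$ on events.

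Since there is no switch, $E^*\ne E^c$ for every literal event $E$. The sets $\{E,E^*\}$ and $\{E^c,(E^*)^c\}$ are therefore disjoint. In each such orbit, give one set the sign $1$ and the other the sign $-1$. □

We use the following convention. Each argument first names finitely many vertices and literals, and then applies Lemma 4. The pattern $\Lambda$ has a variable $x$, possibly a variable $y$ with an edge $R(x,y)$, and the literals named for each. Distinct literals at one variable will always have distinct constants. The variable $x$ has a pendant variable for each label in a set $L$, and $y$ has one for each label in $L'$. Lemma 5 may add further variables.

The set $A$ contains all named vertices, together with a neighbor for each of their labels. Thus, if $a,a'\in U_L$, the node $(x,a,a')$ has edges witnessing membership in $U_L$ with probability one.

Two disjoint events of probability at least $1/2$ are complementary. Together with soundness, this gives two rules.

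**(E1)** Let $a,a'\in U_L$. Suppose each of the literals $\lambda,\mu$ contains $a$ or $a'$, and $U_L\cap\lambda\cap\mu=\emptyset$. Then $[\lambda;a,a']=[\mu;a,a']^c$.

**(E2)** Let $(a,b)$ and $(a',b')$ be $R$-edges from $U_L$ to $U_{L'}$. Suppose $\pi$ contains $a$ or $a'$, $\rho$ contains $b$ or $b'$, and $U_L\cap\pi$ and $U_{L'}\cap\rho$ are $R$-separated. Then $[\pi;a,a']=[\rho;b,b']^c$.

Our first goal is to show that two literals suffice to explain a separation.

**Lemma 5** *Let $X=U_L\cap\Pi$ be nonempty. Let $\lambda=(R,c)$, where $R\in L$ and $c$ is not a constant of the cell $\Pi$. Suppose $X\cap\lambda=\emptyset$.*

1. *There is a cell $P$ containing $c$ such that $X$ and $P$ are $R$-separated.*
2. *There is an* anchor *$h\in X$ with the following property, after one variable is added to $\Lambda$. The event $[\lambda;h,u]$ is the same for all named $u\in U_L\cap\lambda$ with $\Pr[\Pi;h,u]\ge1/2$.*

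**Proof of Lemma 5** The pattern $Z$ defining $X\cap\lambda$ is unsolvable. Take $F$ with $F\cup Z\notin\mathcal C$, and let $P$ list the edges at $c$ in $F$. An $R$-edge from $X$ to a vertex $c'\in P$ would give a homomorphism $F\cup Z\to U$ that sends $c$ to $c'$ and fixes the rest of $F$. This proves part 1.

Remove literals from $P$ until it is minimal with the separation property. At least one literal $\rho$ remains, because $R\in L$. By minimality there is an $R$-edge $(h,c^*)$ with $h\in X$, where $c^*$ satisfies all of $P$ except $\rho$.

Add a variable $z$ with the edge $R(x,z)$ and the literals of $P$. The edge between $(x,h,u)$ and $(z,c^*,c)$ holds with probability one. So do the literals of $P$ other than $\rho$. Hence $[\Pi;h,u]$ is disjoint from both $[\lambda;h,u]$ and $[\rho;c^*,c]$. All three events have probability at least $1/2$, so

$$[\lambda;h,u]=[\rho;c^*,c].$$

The right side does not depend on $u$. □

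**Lemma 6 (Helly Lemma)** *Let $\Pi$ be a cell whose labels lie in $L$. If $U_L\cap\Pi=\emptyset$, then some set of at most two literals of $\Pi$ has no solution in $U_L$.*

**Proof of Lemma 6** Suppose $\lambda_1,\dots,\lambda_m$ is a minimal set with no solution in $U_L$, and $m\ge3$. For $i=1,2,3$, apply Lemma 5 to $\lambda_i$ and the cell of all the other literals. Let $h_i$ be the anchor.

At the node $(x,h_i,h_j)$, all literals except $\lambda_i$ and $\lambda_j$ hold with probability one. These two hold on complementary events of probability $1/2$. By Lemma 5, $s_i=\operatorname{sgn}[\lambda_i;h_i,h_j]$ does not depend on $j\ne i$. By Lemma 4, $s_i=-s_j$. Three signs cannot be pairwise opposite. □

**Lemma 7** *Let $\Pi,P$ be cells such that $U_L\cap\Pi$ and $P$ are $R$-separated. Suppose that*

- *some vertex of $\Pi$ has label set exactly $L$ and an $R$-edge into $U_{L'}$, and*
- *some vertex of $P$ has label set exactly $L'$ and an $R$-edge from $U_L$.*

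*For every finite $S\subseteq U$ there are literals $\pi\supseteq S\cap\Pi$ and $\rho\supseteq S\cap P$, with constants outside $S$, such that $U_L\cap\pi$ and $U_{L'}\cap\rho$ are $R$-separated.*

**Proof of Lemma 7** Add the two vertices in the hypothesis to $S$. We first move the constants outside $S$.

Let $Z$ be the unsolvable pattern describing an $R$-edge from $U_L\cap\Pi$ to $P$, and take $F$ with $F\cup Z\notin\mathcal C$. Form a pattern whose variables are a copy of $F$. Join the vertices of $S\cap\Pi$ and $S\cap P$ to this copy as the respective cells prescribe. The original $F$ gives a solution, so there is an injective solution avoiding $S$.

Replace the constants of $\Pi$ and $P$ by their new copies. The new cells contain the required vertices of $S$. Separation persists, since $F\cup Z$ does not map to $U$. The labels of the cells lie in $L$ and $L'$, respectively.

Now remove literals for as long as $U_L\cap\Pi$ and $U_{L'}\cap P$ remain $R$-separated. By the hypothesis, each side keeps at least one literal. Suppose that at least three remain in total.

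Consider a remaining literal $\lambda$ of $\Pi$. By minimality, some $R$-edge $(h,b_\lambda)$ from $U_L$ to $U_{L'}$ satisfies all remaining literals except $\lambda$. By Lemma 1, we may take $b_\lambda$ different from all constants used so far.

The cell consisting of $\Pi$ and $(R,b_\lambda)$ has no solution in $U_L$. It has one if either $\lambda$ or $(R,b_\lambda)$ is removed. The Helly lemma therefore gives

$$U_L\cap\lambda\cap(R,b_\lambda)=\emptyset.\tag{1}$$

Apply Lemma 5 to $\lambda$ and the cell $\Pi_\lambda$ obtained from $\Pi$ by replacing $\lambda$ with $(R,b_\lambda)$. Its anchor gives an edge $e_\lambda=(h_\lambda,b_\lambda)$ that violates only $\lambda$. Define $e_\lambda$ symmetrically for the literals of $P$.

For distinct $\lambda,\mu$, consider the two nodes whose first projection is $e_\lambda$ and whose second is $e_\mu$. Their connecting edge and all other remaining literals hold with probability one. So $\lambda$ and $\mu$ hold on complementary events of probability $1/2$.

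If $\lambda$ belongs to $\Pi$, then (1) and (E1) show that $(R,b_\lambda)$ also holds exactly when $\lambda$ fails. Hence all of $\Pi_\lambda$ holds with probability $1/2$, and Lemma 5 shows that the sign $s_\lambda$ of the event for $\lambda$ does not depend on $\mu$. The same holds for literals of $P$. Lemma 4 now gives $s_\lambda=-s_\mu$ for all distinct $\lambda,\mu$, a contradiction. □

The next lemma compares a change at one end of an edge with a change at the other end.

**Lemma 8 (Crossing Lemma)** *Let $X$ and $Y$ be intersections of $U_L$ and $U_{L'}$ with cells. Let $(a,b)\in X\times Y$ be an $R$-edge, and let $\pi\ni a$ and $\rho\ni b$ be literals. Let $\Pi$ and $P$ be cells meeting $X$ and $Y$, respectively. Suppose both pairs*

$$(X\cap\pi,\;Y\cap P)\quad\text{and}\quad(X\cap\Pi,\;Y\cap\rho)$$

*are $R$-separated. Then one can choose $a'\in X\cap\Pi$ and $b'\in Y\cap P$, independently of the mixture, so that $[\Pi;a,a']=[P;b,b']$ whenever both events have probability at least $1/2$.*

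**Proof of Lemma 8** Choose $a'$ in $\pi$ if possible, and $b'$ in $\rho$ if possible. If neither is possible, choose $(a',b')$ to be an $R$-edge if possible.

Put $E=[\Pi;a,a']$ and $E'=[P;b,b']$. Let $T$ be the event that the edge between $(x,a,a')$ and $(y,b,b')$ holds. Then $\Pr[T]\ge1/2$.

If $a'\in\pi$, then $\pi$ holds with probability one. Otherwise $X\cap\Pi\cap\pi=\emptyset$, and $\pi$ holds exactly on $E^c$. In both cases $\pi$ holds on $E^c$, and likewise $\rho$ holds on $(E')^c$. The two separations give

$$E\cap T=E'\cap T.$$

If $(a',b')$ is an $R$-edge, then $T$ has probability one and we are done. Otherwise $a'\in\pi$, or $b'\in\rho$, or $X\cap\Pi$ and $Y\cap P$ are $R$-separated. In each case the displayed intersection is empty, and so $E=E'=T^c$. □

**Lemma 9** *Let $(a_i,b_i)$ be finitely many $R$-edges, where every $a_i$ has label set $L$ and every $b_i$ has label set $L'$. The indices can be split into two groups so that, for each group, some vertex of $U_L$ has an $R$-edge to all of its $b_i$.*

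**Proof of Lemma 9** Use the literals $\beta_i=(R,b_i)$ at $x$ and $\alpha_i=(\bar R,a_i)$ at $y$. Say that $i$ and $j$ *conflict* if $U_L\cap\beta_i\cap\beta_j=\emptyset$. By the Helly lemma, it suffices to prove that the conflict graph is bipartite.

For each ordered conflicting pair $(i,j)$, part 1 of Lemma 5 separates $U_L\cap\beta_i$ from a cell containing $b_j$. Lemma 7 then gives literals $\pi_{ij}\ni a_i$ and $\rho_{ij}\ni b_j$ such that $U_L\cap\pi_{ij}$ and $U_{L'}\cap\rho_{ij}$ are $R$-separated. Use new constants for each ordered pair. Observe that

$$U_L\cap\pi_{ij}\cap\beta_j=\emptyset,\qquad U_{L'}\cap\rho_{ij}\cap\alpha_i=\emptyset.$$

Suppose $i$ conflicts with both $j$ and $k$. Apply the Crossing lemma to the edge $(a_i,b_i)$ with $X=U_L$, $Y=U_{L'}$, and

$$\pi=\pi_{ik},\qquad\rho=\rho_{ji},\qquad\Pi=\{\pi_{ji},\beta_j\},\qquad P=\{\rho_{ik},\alpha_k\}.$$

These cells contain $a_j$ and $b_k$. For the resulting vertices $a',b'$, both $(a',b_j)$ and $(a_k,b')$ are $R$-edges.

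At $(x,a_i,a')$, both literals of $\Pi$ are complementary to $\beta_i$, by (E1). Using (E2) twice and then (E1), we get

$$[\Pi;a_i,a']=[\rho_{ji};b_i,b_j]^c=[\pi_{ji};a_i,a_j]=[\beta_i;a_i,a_j]^c.$$

For the two literals of $P$, the same rules give

$$[\rho_{ik};b_i,b']=[\pi_{ik};a_i,a_k]^c=[\beta_k;a_i,a_k]=[\beta_i;a_i,a_k]^c,$$

$$[\alpha_k;b_i,b']=[\rho_{ki};b_i,b']^c=[\pi_{ki};a_i,a_k]=[\beta_i;a_i,a_k]^c.$$

Both cell events thus have probability $1/2$, and the Crossing lemma yields $[\beta_i;a_i,a_j]=[\beta_i;a_i,a_k]$.

Take one mixture for all these choices. Then $s_i=\operatorname{sgn}[\beta_i;a_i,a_j]$ is the same for all $j$ conflicting with $i$. By (E1) and Lemma 4, conflicting indices have opposite signs. □

We can now group all separated pairs of cells into boundedly many classes.

**Lemma 10** *For each label $R$ there are at most $K=4^{4^{q+1}}$ pairs $(V_k,W_k)$ of $R$-separated sets with the following properties. Every $V_k$ and $W_k$ is a union of cells. Every $R$-separated pair of cells $(\Pi,P)$ satisfies $\Pi\subseteq V_k$ and $P\subseteq W_k$ for some $k$.*

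**Proof of Lemma 10** List the $R$-separated pairs of cells as $(\Pi_i,P_i)$. Draw an *arrow* from $i$ to $j$ if some $R$-edge leads from $\Pi_i$ to $P_j$. It suffices to color the indices with $K$ colors so that no arrow is monochromatic; the required pairs are then the unions over color classes. By compactness, it is enough to color each finite set of indices.

Choose a witnessing edge $(a,b)$ for every arrow. Group the arrows by the label sets $L,L'$ of $a,b$. Apply Lemma 9 to the edges in each group and to their reversals. This gives at most $4^{q+1}$ groups, each with vertices $a^\circ\in U_L$ and $b^\circ\in U_{L'}$ such that all its witnessing edges lie in $X\times Y$, where

$$X=U_L\cap(R,b^\circ),\qquad Y=U_{L'}\cap(\bar R,a^\circ).$$

We show that four colors suffice for the arrows of one group. The product of these colorings proves the lemma.

Give one color to the indices with no incoming arrow in the group, and a second to the remaining indices with no outgoing arrow. Every other index $i$ satisfies the hypothesis of Lemma 7. Replace its cells by literals $\pi_i,\rho_i$ with new constants, retaining all endpoints of witnessing edges that the cells contained.

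For named $u\in X\cap\pi_i$ and $v\in Y\cap\rho_i$, apply (E2) to the edges $(a^\circ,v)$ and $(u,b^\circ)$. It gives

$$\operatorname{sgn}[\pi_i;a^\circ,u]=-\operatorname{sgn}[\rho_i;v,b^\circ].$$

This value depends on neither $u$ nor $v$. Call it $s_i$.

Consider an arrow from $i$ to $j$ between two such indices, with witness $(a,b)$. Then $a\in\pi_i$ and $b\in\rho_j$. The Crossing lemma gives $a'\in X\cap\pi_j$ and $b'\in Y\cap\rho_i$ with

$$[\pi_j;a,a']=[\rho_i;b,b'].$$

By (E2) for $(a,b)$ and $(a',b^\circ)$, the left side equals $[\rho_j;b,b^\circ]^c$, so it has sign $s_j$. By (E2) for $(a,b)$ and $(a^\circ,b')$, the right side equals $[\pi_i;a,a^\circ]^c$, so it has sign $-s_i$. Hence $s_j=-s_i$, and the signs supply the last two colors. □

**Proof of Lemma 3** Take all the sets $V_k,W_k$ of Lemma 10, over all labels. The *profile* of a vertex is the collection of those sets that contain it. There are at most $2^{2qK}$ profiles. Since the sets are unions of cells, each vertex $u$ lies in a cell on which all profiles contain the profile of $u$.

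Call a profile $\alpha$ *stable* if there is a nonempty cell $C_\alpha$ all of whose vertices have profile $\alpha$. Let $D$ be the set of stable profiles. Put $R(\alpha,\beta)$ in $D$ if some $R$-edge of $U$ leads from profile $\alpha$ to profile $\beta$.

First we show $G\to D$. Choose a homomorphism $h:G\to U$ maximizing the sum of the sizes of the profiles of the vertices $h(v)$. For $v\in V(G)$, take a cell containing $h(v)$ on which all profiles contain that of $h(v)$. Add the literals describing the edges from $h(v)$ to the images of the neighbors of $v$. Any vertex of this cell can replace $h(v)$, so by maximality it has the same profile. Thus all profiles used by $h$ are stable, and they define a homomorphism to $D$.

Next let $\alpha:J\to D$ be a homomorphism from a graph. We build a homomorphism $h:J\to U$ with $h(v)\in C_{\alpha(v)}$, inserting the edges of $J$ one at a time. With no edges, any choice works.

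To insert $R(v,w)$, extend $C_{\alpha(v)}$ by the literals for the edges already inserted at $v$, and do the same for $w$. These two cells contain $h(v)$ and $h(w)$, so they are nonempty. If they were $R$-separated, they would lie in some $V_k$ and $W_k$. All vertices of profile $\alpha(v)$ would then lie in $V_k$, and all vertices of profile $\alpha(w)$ in $W_k$. This contradicts $R(\alpha(v),\alpha(w))$.

There is therefore an $R$-edge between the two cells. Move $h(v)$ and $h(w)$ to its ends. As $J$ is simple, no earlier edge joins $v$ and $w$, so all earlier edges are preserved. In the end $J\to U$, and hence $J\in\mathcal C$. □

## 6 Hardness of Additive Approximation

Let $\mathcal P$ be a *monotone property*, that is, a class closed under subgraphs and containing all edgeless graphs. Let $\mathcal P^\circ$ consist of the graphs all of whose blow-ups belong to $\mathcal P$. It is a closed subclass of $\mathcal P$.

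**Theorem 3** *Let $\mathcal P$ be a monotone property of simple labeled graphs.*

1. *If $\mathcal P^\circ$ is not finitary, then for every $\epsilon>0$ it is NP-hard to estimate $\gamma(G,\mathcal P)$ with additive error $n^{2-\epsilon}$ on $n$-vertex graphs.*
2. *If $\mathcal P$ is defined by finitely many forbidden subgraphs, then either this hardness holds, or $\gamma(G,\mathcal P)$ can be estimated in polynomial time with additive error $O(n^{2-\delta})$ for some $\delta>0$.*

The hardness uses a version of the Amplification lemma of [KKLP97], with the sampling argument also used in [ASS09].

**Lemma 11** *Fix $\mathcal P$ and $t$. For every $m$-vertex graph $G$ and every $s$ larger than a fixed polynomial in $m$,*

$$\gamma_t(G,\mathcal P^\circ)-\tfrac14\le\gamma(G[s],\mathcal P)/s^2\le\gamma(G,\mathcal P^\circ).$$

**Proof of Lemma 11** The upper bound follows by blowing up a solution.

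For the lower bound, let $G'\in\mathcal P$ be a spanning subgraph of $G[s]$, and choose one copy of each vertex at random. Each $J\notin\mathcal P^\circ$ has a blow-up that does not occur in $G'$. By Fact 3, the chosen copies of any given $|V(J)|$ vertices contain $J$ with probability $O(s^{-\delta})$, for some $\delta>0$.

There are finitely many $J$ on at most $t$ vertices. The sample contains one of them with probability $O(m^ts^{-\delta})$, which we make smaller than $1/(4m^2)$. The expected number of deleted edges in the sample is then at least $\gamma_t(G,\mathcal P^\circ)-1/4$. It also equals the total number of deleted edges divided by $s^2$. □

**Proof of Theorem 3** Choose $s$ polynomially large so that also $(sm)^{2-\epsilon}\le s^2/8$. Divide an additive estimate for $G[s]$ by $s^2$ and round it. By Lemma 11, the result lies between $\gamma_t(G,\mathcal P^\circ)$ and $\gamma(G,\mathcal P^\circ)$. Theorem 2 gives part 1.

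For part 2, let $\mathcal F$ be the forbidden family, and let $t$ bound the orders of its members. Then $\mathcal P^\circ$ consists of the graphs receiving no homomorphism from $\mathcal F$, so $\gamma_t(G,\mathcal P^\circ)=\gamma(G,\mathcal P^\circ)$. If this number is NP-hard to compute, the preceding argument gives additive hardness.

Otherwise, by Theorem 1, $\mathcal P^\circ$ is finitary and $\gamma(G,\mathcal P^\circ)$ is computable in polynomial time. We output this number. It suffices to show that every $n$-vertex graph $G'\in\mathcal P$ can be put in $\mathcal P^\circ$ by $O(n^{2-\delta})$ deletions.

For each $F\in\mathcal F$, Fact 4 gives a graph $F'\to F$ of girth greater than $t$ with $F'\notin\mathcal P^\circ$. Some member of $\mathcal F$ maps to $F'$. Its image is a forest $T$ on at most $t$ vertices, with $T\to F$ and $T\notin\mathcal P^\circ$. It is enough to destroy all homomorphisms from each of these finitely many forests.

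Fix $T$, and take a maximal family of homomorphisms $T\to G'$ with edge-disjoint images. If it has fewer than $n^{2-\delta}$ members, delete all their edges.

Suppose instead that it has at least $n^{2-\delta}$ members. Whenever a pair $(x,v)$ occurs as $h(x)=v$ in fewer than $n^{1-\delta}/t$ members, discard those members. There are at most $tn$ pairs, so some members survive.

By edge-disjointness, each surviving pair $(x,v)$ extends to at least $n^{1-\delta}/t$ surviving pairs at each neighbor of $x$. Extending along the trees of $T$ gives at least $(n^{1-\delta}/t)^{|V(T)|}$ homomorphisms $T\to G'$. Fix $\ell$ with $T[\ell]\notin\mathcal P$. For small $\delta$ and large $n$, Fact 3 finds among these homomorphisms a product of sets of size $t\ell$. Disjoint subsets of size $\ell$ then span $T[\ell]$ in $G'$, a contradiction. □
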